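# A short proof of the learning rate for support vector machines regression with $l^1$-regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Chen and Yang established a learning rate for support vector machines regression (SVMR) penalized by the $l^1$-norm of the kernel coefficients. We give a short, self-contained proof of their theorem. The sample error is controlled by one histogram of the data, and the hypothesis error by one moment estimate. The proof also shows that their variance–expectation assumption and the term $\log m$ in their bound can both be dropped.

*Keywords:* Support vector machines regression; Coefficient regularization; Learning rate; Histogram; Nearest neighbor

## 1. Introduction

Throughout, $X\subset\mathbb R^n$ is compact, $Y\subset[-M,M]$, and $\rho$ is a Borel probability measure on $Z:=X\times Y$ with marginal $\rho_X$ on $X$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. Write $v_+:=\max\{v,0\}$. The $\varepsilon$-insensitive loss $V(y,v):=(|y-v|-\varepsilon)_+$ defines the expected and empirical risks

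$$\mathcal E(f):=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

The target $f^*$ is a minimizer of $\mathcal E$ among measurable functions. We fix a Mercer kernel $K$ on $X\times X$ and put $K_x:=K(x,\cdot)$ and $\kappa:=\max|K|$.

**Definition 1.1.** On $\mathcal H_{K,\mathbf z}:=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ set $\Omega_{\mathbf z}(f):=\inf\{\sum_i|a_i|: f=\sum_i a_iK_{x_i}\}$. For $\lambda>0$, the $l^1$-regularized SVMR estimator is any

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.1}$$

Tong, Chen and Yang [5] studied (1.1) under conditions (2.3), (3.1), (3.2) and (4.1) below, whose exponents are $\beta,\gamma,\tau$ and $\alpha$. They also assumed, for some $s\in[0,1]$, the variance–expectation bound

$$\mathbb E\{V(y,f(x))-V(y,f^*(x))\}^2\le c_s\{\mathcal E(f)-\mathcal E(f^*)\}^s\quad\text{whenever }\|f\|_\infty\le M+\varepsilon.\tag{1.2}$$

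Let $\pi$ denote truncation at $\pm(M+\varepsilon)$, and put

$$\theta_s:=\min\left\{\frac\gamma\tau,\ \frac{\gamma}{\alpha+\gamma+(3-s)\gamma\beta+\alpha\beta}\right\}.$$

Their main result [5, Theorem 5.1] says that for $\lambda=m^{-\theta_s}$ and $0<\delta<1$, with confidence at least $1-\delta$,

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le C\left(\log\frac4\delta+\log m\right)^{\max\{1,\gamma/\tau\}}m^{-\beta\theta_s},\tag{1.3}$$

where $C$ depends on neither $m$ nor $\delta$.

The proof in [5] follows the error decomposition of Wu and Zhou [8]. It takes from Xiao and Zhou [9] a lemma on the denseness of the sample and an entropy bound for a ball of functions. It also needs a uniform ratio inequality and two applications of Bernstein's inequality. Related work on the least square loss includes [3,4].

Tong, Chen and Yang later proposed a simpler analysis of $l^q$-regularized SVMR [6]. According to its abstract, on which our description relies, the new step is to bound the hypothesis error by using classical SVMR as a stepping stone. In its direct form, a comparison with classical SVMR with parameter $\mu$ costs $\lambda/(2\mu)+\mu\|f\|_K^2$, where $f$ is the approximating function and $\|\cdot\|_K$ is the reproducing kernel norm. For fixed $f\neq0$ this is at least of order $\sqrt\lambda$, whereas (1.3) with $\beta=1$ asks for order $\lambda$ up to logarithms. Another shortcut is the usual Rademacher bound, of order $1/(\lambda\sqrt m)$, for the sample error. It gives nothing when $\theta_s\ge1/2$, a case that (1.3) allows.

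We keep the decomposition of [8] and estimate its terms directly, for all values of the exponents. Our main observation is that $\lambda=m^{-\theta_s}$ is large enough for the sample error to be controlled by counting sample points in the cells of one partition of $Z$. Partitioning the sample space is the robustness method of Xu and Mannor [10], refined in [2]. We use it with a relative deviation bound, which handles the estimator and the possibly large approximating function at once. No function class is covered, no second algorithm is introduced, and (1.2) plays no role. The only probabilistic tools taken for granted are the inequalities of Markov, Jensen and Minkowski.

Section 2 sets up the decomposition. Sections 3 and 4 treat the hypothesis error and the sample error, and Section 5 deduces a stronger form of (1.3).

## 2. Preliminaries

Let $|\cdot|_2$ be the Euclidean norm. For $0<\gamma\le1$, let $[f]_\gamma$ be the least $L\in[0,\infty]$ such that $|f(x)-f(x')|\le L|x-x'|_2^\gamma$ for all distinct $x,x'\in X$. For $y,y'\in Y$ the loss satisfies

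$$|V(y,v)-V(y',v')|\le|y-y'|+|v-v'|,\qquad 0\le V(y,v)\le M+|v|.\tag{2.1}$$

**Definition 2.1.** The projection $\pi(f)(x)$ is the point of $[-M-\varepsilon,M+\varepsilon]$ nearest to $f(x)$.

Projection onto this interval is 1-Lipschitz and fixes every point of $Y$, so

$$\mathcal E_{\mathbf z}(\pi(f))\le\mathcal E_{\mathbf z}(f),\qquad[\pi(f)]_\gamma\le[f]_\gamma.\tag{2.2}$$

**Definition 2.2.** Let $\mathcal H$ consist of the sums $f=\sum_{j\ge1}b_jK_{u_j}$ with $u_j\in X$ and $\sum_j|b_j|<\infty$. Let $\|f\|$ be the infimum of $\sum_j|b_j|$ over all such representations. The target has *approximation exponent* $\beta\in(0,1]$ if, for some $c_\beta>0$,

$$\inf_{f\in\mathcal H}\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|\}\le c_\beta\lambda^\beta\qquad\text{for all }\lambda>0.\tag{2.3}$$

From now on we assume (2.3), fix $0<\lambda\le1$, and write

$$\eta:=\lambda^\beta,\qquad\text{so that}\quad\lambda\le\eta\le1.$$

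Choose a nonrandom expansion $f_\lambda=\sum_jb_jK_{u_j}$ such that

$$\mathcal E(f_\lambda)-\mathcal E(f^*)+\lambda A\le2c_\beta\eta,\qquad\text{where } A:=\sum_j|b_j|.\tag{2.4}$$

In particular, $\lambda A\le 2c_\beta\eta$.

**Proposition 2.1.** *Define the sample error and the hypothesis error by*

$$\begin{aligned}S(\mathbf z,\lambda)&:=\{\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\}+\{\mathcal E_{\mathbf z}(f_\lambda)-\mathcal E(f_\lambda)\},\\ P(\mathbf z,\lambda)&:=\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))-\mathcal E_{\mathbf z}(f_\lambda)-\lambda A.\end{aligned}$$

*Then* $\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le S(\mathbf z,\lambda)+P(\mathbf z,\lambda)+2c_\beta\eta$.

**Proof.** The excess risk equals $S(\mathbf z,\lambda)+P(\mathbf z,\lambda)$ plus the left side of (2.4). □

## 3. Hypothesis error

This section uses one condition on the kernel and one on the marginal distribution.

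**Definition 3.1.** The kernel is *Lipschitz of order* $\gamma\in(0,1]$ if, for some $c_\gamma>0$,

$$|K(x,u)-K(x,u')|\le c_\gamma|u-u'|_2^\gamma\qquad\text{for all }x,u,u'\in X.\tag{3.1}$$

Thus $[K_u]_\gamma\le c_\gamma$ and, by symmetry, $\|K_u-K_{u'}\|_\infty\le c_\gamma|u-u'|_2^\gamma$.

**Definition 3.2.** *Condition $L_\tau$*, where $\tau>0$, requires that for some $c_\tau>0$,

$$\rho_X\{x\in X:|x-u|_2<r\}\ge c_\tau r^\tau\qquad\text{for all }u\in X,\ 0<r\le1.\tag{3.2}$$

As in [5,8,9], we move each center $u_j$ to a nearby sample point. The cost is a fixed weighted sum of nearest neighbor distances, so the sample need not be shown to be dense in $X$. Bounding such distances through the probability of an empty ball is standard; see [1].

**Theorem 3.1.** *Assume (3.1) and (3.2). There is a constant $C_1$, not depending on $m,\lambda,t$, such that for each $t\ge1$, with confidence at least $1-e^{-t}$,*

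$$P(\mathbf z,\lambda)\le C_1A\,(t/m)^{\gamma/\tau}.$$

**Proof.** Put $d(u):=\min_i|u-x_i|_2$ and $T:=\sum_j|b_j|\,d(u_j)^\gamma$. Replace each $u_j$ in the expansion of $f_\lambda$ by a nearest $x_i$, and collect terms. The resulting $\hat f\in\mathcal H_{K,\mathbf z}$ has $\Omega_{\mathbf z}(\hat f)\le A$ and $\|\hat f-f_\lambda\|_\infty\le c_\gamma T$. By (2.2), (1.1) and (2.1),

$$\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\le\mathcal E_{\mathbf z}(\hat f)+\lambda A\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda A+c_\gamma T.$$

Hence $P(\mathbf z,\lambda)\le c_\gamma T$.

Let $R:=\max\{1,\operatorname{diam}X\}$. For every $u\in X$ and $r>0$,

$$\operatorname{Prob}\{d(u)>Rr\}\le e^{-c_\tau mr^\tau}.$$

Indeed, for $r>1$ the event is empty, and for $r\le1$ it forces all $m$ points to miss the ball in (3.2). So $W:=c_\tau m\,(d(u)/R)^\tau$ satisfies $\operatorname{Prob}\{W>w\}\le e^{-w}$, and $\mathbb EW^k\le k!\le k^k$ for each integer $k\geq1$.

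Take $q:=\gamma/\tau$ and $k:=\lceil qt\rceil\le(q+1)t$. Jensen's inequality gives $(\mathbb EW^{qt})^{1/t}\le(\mathbb EW^k)^{q/k}\le k^q$. By Minkowski's inequality,

$$(\mathbb ET^t)^{1/t}\le\sum_j|b_j|\,\big(\mathbb E\,d(u_j)^{\gamma t}\big)^{1/t}\le AR^\gamma\left(\frac{(q+1)t}{c_\tau m}\right)^{q}.$$

By Markov's inequality, $T\le e\,(\mathbb ET^t)^{1/t}$ with confidence at least $1-e^{-t}$. The claim follows with $C_1:=e\,c_\gamma R^\gamma((q+1)/c_\tau)^q$. □

## 4. Sample error

Let $\mathcal N(X,r)$ be the least number of balls of radius $r$ that cover $X$. We assume that for some $\alpha,c_\alpha>0$,

$$\mathcal N(X,r)\le c_\alpha r^{-\alpha}\qquad\text{for }0<r\le1.\tag{4.1}$$

The next lemma is a relative form of the Bretagnolle–Huber–Carol inequality [7, Proposition A.6.6]. Its proof is the usual exponential moment argument.

**Lemma 4.1.** *Let $Q_1,\dots,Q_J$ be a fixed measurable partition of $Z$. Let $p_k:=\rho(Q_k)$, and let $\hat p_k$ be the fraction of the sample lying in $Q_k$. For $0<\eta\le1$ and $t>0$, with confidence at least $1-e^{-t}$,*

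$$\Delta:=\sum_{k=1}^J\big(|\hat p_k-p_k|-\eta p_k\big)_+\le\frac{J\log3+t}{m\eta}.$$

**Proof.** For $a\in\{-\eta,0,\eta\}^J$ put $U_a:=m\sum_k\{a_k(\hat p_k-p_k)-a_k^2p_k\}$. Independence and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give

$$\mathbb E\exp\Big(m\sum_ka_k\hat p_k\Big)=\Big(\sum_kp_ke^{a_k}\Big)^m\le\exp\Big(m\sum_kp_k(a_k+a_k^2)\Big),$$

that is, $\mathbb Ee^{U_a}\le1$. Maximizing over each coordinate separately shows that $\max_aU_a=m\eta\Delta$. Therefore $\mathbb Ee^{m\eta\Delta}\le\sum_a\mathbb Ee^{U_a}\le3^J$, and Markov's inequality completes the proof. □

**Proposition 4.1.** *Assume (4.1) and*

$$m\lambda\eta^2(\lambda\eta)^{\alpha/\gamma}\ge1.\tag{4.2}$$

*For each $t\ge1$, with confidence at least $1-e^{-t}$, all $f:X\to\mathbb R$ with $[f]_\gamma<\infty$ simultaneously satisfy*

$$|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\le\eta\big(\mathcal E(f)+2M+2\lambda[f]_\gamma\big)+6c_\alpha t\lambda\big(M+\|f\|_\infty\big).\tag{4.3}$$

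**Proof.** By (4.1), $X$ splits into at most $c_\alpha(\lambda\eta)^{-\alpha/\gamma}$ Borel sets of diameter at most $2(\lambda\eta)^{1/\gamma}$. Split $[-M,M]$ into $\lceil1/\eta\rceil\le2/\eta$ intervals of length at most $2M\eta$. The products of these sets cut $Z$ into $J$ nonempty cells $Q_k$, and by (4.2),

$$J\le2c_\alpha\eta^{-1}(\lambda\eta)^{-\alpha/\gamma}\le2c_\alpha m\lambda\eta.$$

Since $J\log3+t\le3Jt$, Lemma 4.1 gives $\Delta\le6c_\alpha t\lambda$ with confidence at least $1-e^{-t}$.

The rest is deterministic. Given $f$, let $g_k\geq 0$ be the infimum of $V(y,f(x))$ over $Q_k$. By (2.1),

$$0\le V(y,f(x))-g_k\le\omega:=2\eta(M+\lambda[f]_\gamma)\qquad\text{on }Q_k.$$

Thus $\mathcal E(f)-\sum_kg_kp_k$ and $\mathcal E_{\mathbf z}(f)-\sum_kg_k\hat p_k$ both lie in $[0,\omega]$, and

$$|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\le\omega+\sum_kg_k|\hat p_k-p_k|\le\omega+\eta\sum_kg_kp_k+\Delta\max_kg_k.$$

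As $\sum_kg_kp_k\le\mathcal E(f)$ and $g_k\le M+\|f\|_\infty$, this yields (4.3). □

**Corollary 4.1.** *Assume (3.1), (4.1) and (4.2). There is a constant $C_2$, not depending on $m,\lambda,t$, such that for each $t\ge1$, with confidence at least $1-e^{-t}$,*

$$S(\mathbf z,\lambda)\le C_2t\eta.$$

**Proof.** Comparison with the zero function in (1.1) gives $\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le M$. By (2.1), (2.2), (3.1) and $\lambda\le\eta$, it follows that

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))\le2M+\varepsilon,\qquad\lambda[\pi(f_{\mathbf z,\lambda})]_\gamma\le c_\gamma M,\qquad\lambda\|\pi(f_{\mathbf z,\lambda})\|_\infty\le(M+\varepsilon)\eta.$$

From (2.4), (3.1) and $\mathcal E(f^*)\le\mathcal E(0)\le M$ we obtain

$$\mathcal E(f_\lambda)\le M+2c_\beta,\qquad\lambda[f_\lambda]_\gamma\le2c_\gamma c_\beta,\qquad\lambda\|f_\lambda\|_\infty\le2\kappa c_\beta\eta.$$

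For each of these two functions, the right side of (4.3) is therefore at most a constant times $t\eta$. Adding the two bounds proves the corollary. □

## 5. Learning rates

It remains to add the two errors. The theorem below covers a whole interval of regularization parameters, which contains the choice made in [5] for every $s$.

**Theorem 5.1.** *Assume (2.3), (3.1), (3.2) and (4.1). Let $m\geq1$, $m^{-\theta_1}\le\lambda\le1$ and $0<\delta<1$. With confidence at least $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le C\left(\log\frac4\delta\right)^{\max\{1,\gamma/\tau\}}\lambda^\beta,\tag{5.1}$$

*where $C$ does not depend on $m$, $\lambda$ or $\delta$. In particular, (1.3) holds with $\lambda=m^{-\theta_s}$ for every $s\in[0,1]$, whether or not (1.2) is satisfied.*

**Proof.** By the definition of $\theta_1$, the condition $\lambda\ge m^{-\theta_1}$ says that

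$$m^{-\gamma/\tau}\le\lambda\qquad\text{and}\qquad m\,\lambda^{1+2\beta+(1+\beta)\alpha/\gamma}\ge1.$$

The first inequality gives $Am^{-\gamma/\tau}\le\lambda A\le2c_\beta\eta$, and the second is (4.2). Take $t:=\log(4/\delta)>1$. By Proposition 2.1, Theorem 3.1 and Corollary 4.1, with confidence at least $1-2e^{-t}\ge1-\delta$,

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le\big(C_2t+2c_\beta C_1t^{\gamma/\tau}+2c_\beta\big)\eta.$$

This proves (5.1) with $C:=C_2+2c_\beta(C_1+1)$.

Finally, $0<\theta_s\le\theta_1$ for $s\in[0,1]$. Hence $\lambda=m^{-\theta_s}$ is admissible, and (5.1) with $\lambda^\beta=m^{-\beta\theta_s}$ implies (1.3). □

## References

[1] G. Biau, L. Devroye, Lectures on the Nearest Neighbor Method, Springer, 2015.

[2] K. Kawaguchi, Z. Deng, K. Luh, J. Huang, Robustness implies generalization via data-dependent generalization bounds, in: Proc. 39th International Conference on Machine Learning, 2022; arXiv:2206.13497.

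[3] L. Shi, Y.L. Feng, D.X. Zhou, Concentration estimates for learning with $l^1$-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

[4] G. Song, H. Zhang, Reproducing kernel Banach spaces with the $l^1$ norm II: error analysis for regularized least square regression, Neural Comput. 23 (2011) 2713–2729.

[5] H.Z. Tong, D.R. Chen, F.H. Yang, Support vector machines regression with $l^1$-regularizer, J. Approx. Theory 164 (2012) 1331–1344.

[6] H.Z. Tong, D.R. Chen, F.H. Yang, A simpler approach to coefficient regularized support vector machines regression, Abstr. Appl. Anal. 2014 (2014), Article ID 206015.

[7] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[8] Q. Wu, D.X. Zhou, Learning with sample dependent hypothesis spaces, Comput. Math. Appl. 56 (2008) 2896–2907.

[9] Q.W. Xiao, D.X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and $l^1$-regularizer, Taiwanese J. Math. 14 (2010) 1821–1836.

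[10] H. Xu, S. Mannor, Robustness and generalization, Mach. Learn. 86 (2012) 391–423; arXiv:1005.2243.
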